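# The Number of Neurons Required by Analytic Recurrent Networks for Exact, Exponentially Stable Global Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many neurons a recurrent network needs in order to avoid non-global minimizers. A network is called exact if, for almost all problem data, it has an exponentially stable equilibrium and every such equilibrium yields a global minimizer. The networks considered are piecewise analytic in the state and the data and may contain algebraic loops. Variables which enter non-polynomially must remain bounded at equilibrium. We prove that an exact network with $N$ neurons, $S$ switching conditions per mode and at most $R$ stable equilibria per output satisfies $N+S+\log_2R\ge p$, where $p$ counts independent ties among global minimizers. No complexity hypothesis is used. Conversely, for problems with $K$ fixed candidate solutions whose costs are linear in the data, we give a lifted problem with $4p+O(\log K)$ variables. For almost all data, the non-feasible gradient projection network applied to it converges exponentially to a global minimizer from almost every initial point. The lifting is not claimed to be efficiently computable. For binary quadratic optimization in $n$ variables, a smooth exact network with one stable equilibrium per output therefore requires $\Theta(n^2)$ neurons. If only asymptotic stability is demanded, $2n$ neurons suffice.**

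***Index Terms*—Recurrent neural networks, nonconvex optimization, exponential stability, spurious equilibria, lower bounds.**

## I. Introduction

Most recurrent neural networks for optimization assign one neuron to each variable and, possibly, one to each constraint. This is true of the Hopfield–Tank network [1], of Lagrangian networks [2] and of many Ising machines [3]. The non-feasible gradient projection neural network (NFGPNN) of Barbarosou and Maratos [4], which is related to the flows of [5], [6], saves the neurons of the constraints by computing the multipliers in an algebraic loop. It is proven in [4] that every regular minimizer satisfying the second order sufficient conditions is an exponentially stable equilibrium of NFGPNN. On a nonconvex problem this applies to the non-global minimizers as well, and so the network can fail.

A second group of networks uses auxiliary neurons in order to destabilize unwanted equilibria. The satisfiability solver of [7], for instance, has one for every clause. It is natural to ask whether such growth is necessary, or whether more elaborate nonlinearities and better chosen weights could remove the spurious equilibria from a small network.

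Several negative results bear on this question. Bruck and Goodman [8] show that efficiently constructible discrete networks of polynomial size, all of whose stable states solve an NP-hard problem, cannot exist unless NP = coNP. This excludes every polynomial size, but it is conditional, it restricts the computation of the weights, and it does not apply to tractable problems. By a theorem of Kuiper [9], a compact $N$-dimensional manifold which affinely spans $\mathbb R^q$, and on which almost every linear cost has a single local minimizer, satisfies $q\le N(N+3)/2$. This bound is unconditional, but it grows only as the square root of the number of data. McMullen [10] rules out generally convergent rational iterations for the roots of complex polynomials of degree at least four, without addressing additional state variables.

The results closest to ours in method do not involve dynamics. They are the bounds of Rabin [11] and of Montaña, Pardo and Recio [12] on the number of sign tests needed to certify a system of inequalities, and the related bound for polyhedra in [13]. We use the underlying idea of counting sign patterns in a *fan* of orderings, which belongs to Bröcker's theory [14]. To our knowledge it has not been applied to the stable equilibria of a network, which may move and bifurcate as the data vary.

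In this paper we consider families of problems

$$(\mathrm P_a)\qquad \min_{x\in\mathbb R^n}\{f(x,a):\ h_i(x,a)=0,\ i=1,\dots,m\}\tag{1}$$

with data $a\in\mathbb R^q$. The principal example is binary quadratic optimization, i.e. the Ising or maximum cut problem,

$$(\mathrm{BQ})\qquad \min_{x\in\mathbb R^n}\Big\{\sum_{i<j}a_{ij}x_ix_j:\ x_i^2-1=0,\ i=1,\dots,n\Big\}.\tag{2}$$

Two results are established. The first is a lower bound for piecewise analytic networks which, for almost all data, have exponentially stable equilibria only at global minimizers and have at least one, subject to a boundedness condition. The weights may be arbitrary analytic functions of the data. For (BQ), a smooth network with one stable equilibrium per solution needs at least $n(n-1)/2$ neurons, i.e. one for each *coefficient* of the problem. The second result shows that NFGPNN, applied to a lifted problem, attains this bound within a constant factor and converges from almost every initial point.

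Section II describes the networks and the problems. The two bounds are stated in Section III. Section IV gives examples concerning their sharpness, Section V contains conclusions, and the main proofs are collected in the Appendix.

## II. Description of the Neural Networks

For a fixed problem, NFGPNN is the implicit system

$$\dot x=-\mu\,[\nabla f(x)+\nabla h(x)\lambda],\qquad \nabla h(x)^{\mathrm T}\dot x=-\rho\,h(x),\tag{3}$$

where $\mu,\rho>0$ and the multipliers $\lambda$ are non-dynamic variables [4]. We take this implicit form as the pattern for a general definition.

A *network* consists of finitely many *modes*. Each mode is specified by

$$M(y,a)\,\dot y=F(y,a),\qquad x=o(y,a),\qquad g_i(y,a)>0,\quad i=1,\dots,S.\tag{4}$$

Here $y\in\mathbb R^{N+L}$, the matrix $M$ is square, and its last $L$ columns are zero. The first $N$ components of $y$ are the *neurons* and the others are non-dynamic variables. The vector $x$ is the output. The $S$ *switching conditions* determine where the mode is active. A network with one mode and $S=0$ is called *smooth*.

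A *stable equilibrium* of a mode is a point $y$ which satisfies its switching conditions and $F(y,a)=0$, and for which

$$\zeta\mapsto\det\big(\zeta M(y,a)-F_y(y,a)\big)\tag{5}$$

has no zero with $\operatorname{Re}\zeta\ge0$. Note that (5) has degree at most $N$. For explicit differential equations this condition is equivalent to exponential stability [15]. For (3) it holds precisely at the regular points which satisfy the second order sufficient conditions.

Let $U$ be a neighborhood of a point $a^*\in\mathbb R^q$. Throughout, "analytic" means real analytic.

*Assumption 1:* There are analytic maps $x^1,\dots,x^K:U\to\mathbb R^n$ with the following properties.

(a) Each $x^k(a)$ is feasible for $(\mathrm P_a)$.

(b) The costs $v_k(a)=f(x^k(a),a)$ are analytic, and they are all equal at $a^*$.

(c) For almost every $a\in U$, each global minimizer of $(\mathrm P_a)$ is one of the points $x^k(a)$.

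The *order of the tie* at $a^*$ is

$$p=\dim\operatorname{conv}\{s_1,\dots,s_K\},\qquad s_k=\nabla v_k(a^*).\tag{6}$$

*Remark 1:* Let $f$ and $h$ be analytic and let the feasible sets be uniformly bounded near $a^*$. If every global minimizer of $(\mathrm P_{a^*})$ is regular and satisfies the sufficient conditions, then Assumption 1 follows from the implicit function theorem. It also holds, with $a^*=0$, when the cost is linear in $a$ and the minimizers belong almost always to a fixed finite feasible set. The form of the constraints plays no other role.

Three instances will be used.

1. For (BQ), take $a^*=0$. The vectors $s_k$ are $(x_ix_j)_{i<j}$ with $x\in\{\pm1\}^n$. Distinct multilinear monomials, including the constant one, are linearly independent on $\{\pm1\}^n$. Hence $p=n(n-1)/2$.
2. Let $a$ list the coefficients of a polynomial of degree at most $\delta$, where $\delta\ge4$, to be minimized on the sphere $\|x\|^2=n$. Let $a^*$ correspond to $\sum_i x_i^4$. Its minimizers are the points of $\{\pm1\}^n$, where the Hessian of the Lagrangian is $8I$. Each $s_k$ lists the values of the monomials at a minimizer. Hence $p=\sum_{i=1}^{\delta}\binom ni$.
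3. For the $n\times n$ linear assignment problem with $a^*=0$, the $s_k$ are the permutation matrices. Hence $p=(n-1)^2$.

*Assumption 2:* There is a subvector $\hat y$ of $y$, ranging over an open set $\Omega$, such that the entries of $M,F,o,g$ are polynomials in the remaining components of $y$, with coefficients analytic in $(\hat y,a)\in\Omega\times U$. The subvector may be empty or may be all of $y$.

*Remark 2:* No bound is placed on degrees or on the cost of evaluating these functions. Sigmoids such as $\tanh$ are allowed. Division by a quantity $G$ is obtained through a non-dynamic variable $\lambda$ with $G\lambda=1$, and matrix inversion is obtained in the same way. A comparator, or a breakpoint of a piecewise analytic activation, contributes one switching condition. Thus rounding $n$ outputs to their signs adds $n$ to $S$.

*Definition 1:* The network is *exact* on $U$ if there is a compact set $B\subset\Omega$ such that, for almost every $a\in U$:

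(i) there is a stable equilibrium with $\hat y\in B$;

(ii) the output of every stable equilibrium is a global minimizer of $(\mathrm P_a)$.

The condition $\hat y\in B$ is void for networks which are polynomial in $y$. Exactness does not require global convergence. On the other hand, any network which finds a global minimizer from almost every initial state satisfies (ii), because an exponentially stable equilibrium attracts an open set of states.

## III. Bounds on the Number of Neurons

### A. The Lower Bound

*Theorem 1:* Let Assumptions 1 and 2 hold and let the network be exact on $U$. Then every neighborhood of $a^*$ contains a nonempty open set of data for which the network has at least $2^{\,p-N-S}$ stable equilibria with the same mode and the same output. Consequently, if for almost every $a\in U$ at most $R$ stable equilibria share an output, then

$$N+S+\log_2R\ \ge\ p.\tag{7}$$

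*Proof:* See the Appendix. □

The reason for (7) is that stability amounts to at most $N$ Routh–Hurwitz inequalities, whereas global optimality near a tie involves $p$ independent inequalities. The proof constructs reflections of a stable equilibrium which preserve its stability. Each reflection gives either a spurious equilibrium for nearby data or a further stable equilibrium for the same data.

*Corollary 1.1:* Under the hypotheses of Theorem 1, the following hold.

(a) If, for almost every $a$, a stable equilibrium is determined by its output, then $N+S\ge p$.

(b) If in every mode $F$ is a polynomial of degree at most $D$ in $y$, where $D\ge1$, then

$$(N+L)\log_2(2D)+S\ge p.$$

*Proof:* In (a), take $R=1$. For (b), put $\zeta=0$ in (5) to see that stable equilibria are nonsingular zeros of $F$. By Bézout's theorem each mode has at most $D^{N+L}$ such zeros, and the first assertion of Theorem 1 applies. □

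Part (a) covers networks with a unique stable equilibrium. It also covers networks whose state consists of $x$ and of multipliers determined by $x$. Thus, for $n\ge6$, no smooth analytic modification of NFGPNN or of a Lagrangian network which keeps this state is exact for (BQ).

For quartic costs on the sphere, a smooth exact network with $R=1$ needs more than $\binom n4$ neurons. For the assignment problem it needs at least $(n-1)^2$, although that problem is solvable in polynomial time.

### B. Attainment of the Bound by NFGPNN

*Assumption 3:* There are $K\ge2$ fixed points $x^1,\dots,x^K$, feasible for all $a$, such that $f(x^k,a)=s_k^{\mathrm T}a$ with distinct vectors $s_k$. For almost every $a\in\mathbb R^q$, one of these points is a global minimizer of $(\mathrm P_a)$.

Let $p$ be given by (6) and put $\nu=4\lceil\log_2K\rceil+3$. We consider lifted problems

$$(\mathrm{LP}_a)\qquad\min_{u,\tilde u\in\mathbb R^\nu,\ w\in\mathbb R^{2d}}\{E(u,\tilde u,w,a):\ u_i^2+\tilde u_i^2-1=0,\ i=1,\dots,\nu\}.\tag{8}$$

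NFGPNN applied to (8) is a smooth network with $N=2\nu+2d$ and $L=\nu$.

*Theorem 2:* Let Assumption 3 hold. There exist a polynomial $E$ and a polynomial output map $o(u)$ such that the following holds for almost every $a\in\mathbb R^q$ and all $\mu,\rho>0$. From almost every initial point, feasible or not, the solution of NFGPNN applied to (8) extends to infinite time and converges exponentially to a stable equilibrium. Moreover, the output of every stable equilibrium is a global minimizer of $(\mathrm P_a)$. Either of the following can be arranged:

(a) $N=4p+2\nu$, and the stable equilibrium is unique;

(b) for any given integer $\ell\ge1$, $N=2\lceil p/\ell\rceil+2\nu$, and $E$ has degree at most $2^{\ell+1}+2\nu$ in $(u,\tilde u,w)$.

*Proof:* See the Appendix. □

*Corollary 2.1:* Consider smooth networks which satisfy Assumption 2 and are exact for (BQ) on a neighborhood of $a^*=0$.

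(a) Among those with one stable equilibrium per output, the least number of neurons lies between $\binom n2$ and $4\binom n2+8n$.

(b) Let $n\to\infty$ with $D\ge16n$ and $\log D=o(n)$. Among those for which $F$ is a polynomial of degree at most $D$ in $y$, the least value of $N+L$ lies between

$$(1-o(1))\frac{n^2}{2\log_2D}\qquad\text{and}\qquad(1+o(1))\frac{n^2}{\log_2D}.$$

In both cases the upper bound is achieved by a network which, for almost all data, converges from almost every initial point.

*Proof:* The lower bounds follow from Corollary 1.1. For the upper bounds, select one point from each pair $\pm x$, so that $K=2^{n-1}$ and $\nu=4n-1$. Apply Theorem 2, taking $\ell=\lfloor\log_2D\rfloor-2$ in part (b). □

*Remark 3:* The coefficients of $E$ may be polynomials of very high degree in $a$. Theorem 2 is therefore not a practical design. Its purpose is to show that, when the weights are unrestricted, the lower bounds for (BQ) cannot be improved by more than a constant factor.

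## IV. Examples

*Example 1:* Equality can hold in (7). Consider the selection of the smallest of $K$ numbers $a_1,\dots,a_K$, for which $p=K-1$. The replicator equations

$$\dot y_k=y_k\Big(\sum_l a_ly_l-a_k\Big),\qquad \sum_k y_k=1,$$

define a smooth network with $K-1$ neurons once $y_K$ is eliminated. For distinct $a_k$ its equilibria are the unit vectors. The eigenvalues at the $k$th unit vector are $a_k-a_l$, $l\ne k$, so only the correct one is stable. Here $N=p$, $S=0$ and $R=1$.

*Example 2:* Exponential stability cannot be replaced by asymptotic stability in Theorem 1. Let $f$ be the quadratic form in (2), with $a\neq0$, and consider the network with $2n$ neurons and output $x$ given by

$$\dot x_i=x_i-x_i^3,\qquad \dot w=-\nabla_wV(w,x),$$

$$V(w,x)=C\sum_{i<j}(w_i^2-w_j^2)^2+\|w\|^2\big[\,nf(w)-(f(x)-\varepsilon)\|w\|^2\big].$$

The function $V$ is a quartic form in $w$. For $\tau\in\{\pm1\}^n$ we have $V(\tau,x)=n^2(f(\tau)-f(x)+\varepsilon)$.

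Take $\varepsilon>0$ smaller than the gap between the two lowest distinct values of $f$ on $\{\pm1\}^n$. If $x$ is a global minimizer, the second term of $V$ is positive at every nonzero $w$ where the first vanishes. Hence $V(\cdot,x)$ is positive definite for large $C$. By step (a) in the proof of Theorem 2, $\varepsilon$ and $C$ can be taken to be rational functions of $a$, valid for almost every $a$.

We have $\frac{d}{dt}\|w\|^2=-8V$, and positive definiteness persists for nearby $x$. Therefore $(x,0)$ is asymptotically stable whenever $x$ is a global minimizer. No other equilibrium is asymptotically stable:

- If some $x_i=0$, the equilibrium is unstable.
- If $w\ne0$, it lies on a ray of equilibria.
- If $w=0$ and $x\in\{\pm1\}^n$ is not optimal, then $V(\cdot,x)$ is negative at points arbitrarily near $0$. The gradient flow from these points cannot tend to $0$.

Thus $2n$ neurons give exactly one asymptotically stable equilibrium per global minimizer and no others. With exponential stability the same task requires at least $n(n-1)/2$ neurons.

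## V. Conclusions

For the piecewise analytic networks of Section II, exactness near a tie of order $p$ requires $N+S+\log_2R\ge p$. A network with few neurons must compensate either by many switching elements or by exponentially many equilibria representing the same solution. For binary quadratic optimization, the resulting bounds on smooth networks are attained within constant factors by NFGPNN applied to a lifted problem, in the two settings of Corollary 2.1.

The lower bound concerns exact solution for almost all data. It does not estimate how often a smaller network fails or by how much. Nor does it cover networks which represent solutions by degenerate equilibria, continua of equilibria or oscillations. Example 2 shows that some restriction of this kind is necessary.

## Appendix

*Proof of Theorem 1:* **(a) Choice of coordinates.** Let $Q_0=\operatorname{conv}\{s_k\}$. Choose faces $Q_0\supset Q_1\supset\dots\supset Q_p$, each a facet of the preceding one, so that $Q_p$ is a vertex. For $i\le p$, choose $\beta_i\in\mathbb R^q$ such that $Q_i$ is the set of minimizers of $\beta_i^{\mathrm T}s$ over $s\in Q_{i-1}$. Let $\beta_{p+1},\dots,\beta_q$ be a basis of the linear functionals which are constant on $Q_0$.

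For $i\le p$, the functionals $\beta_j$ with $j<i$ or $j>p$ are constant on $Q_{i-1}$, whereas $\beta_i$ is not. Hence $\beta_1,\dots,\beta_q$ is a basis of $\mathbb R^q$.

**(b) A field of series.** Order the group $\mathbb Q^q$ as follows: $\alpha>0$ if $\sum_i\alpha_i>0$, or if $\sum_i\alpha_i=0$ and the first nonzero entry of $\alpha$ is negative. For a subgroup $G\subset\mathbb Q^q$, let $\mathcal F_G$ be the field of formal series $\phi=\sum c_\alpha t^\alpha$ with real coefficients and well-ordered support contained in $G$.

For $\phi\neq0$, let $\operatorname{lead}\phi$ be the least element of the support. The sign of $\phi$ is the sign of the corresponding coefficient. The monomials $t_1,\dots,t_q$ are positive infinitesimals. Each $t_{i+1}$ is infinitely smaller than $t_i$, and every product $t_it_j$ is infinitely smaller than $t_q$. An analytic function is evaluated at a real point plus an infinitesimal by means of its Taylor series.

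Let $\mathcal F$ be the union of the fields $\mathcal F_G$ with $G=\frac1j\mathbb Z^q$, $j\ge1$. It is closed under such evaluations and under taking roots of positive elements.

Call a set *definable* if it is described by a first order formula involving real constants, arithmetic, order, and analytic functions restricted to compact boxes. We use the following result of [16, Sec. 2]. A subfield of $\mathcal F_{\mathbb Q^q}$ which contains $\mathbb R$ and has the two closure properties above satisfies the same first order sentences of this kind as $\mathbb R$, and these structures are o-minimal. In particular, each definable set $Z\subset\mathbb R^q$ has an extension $Z(\mathcal F)$ given by the same formula.

For a homomorphism $\chi$ from $G$ to the multiplicative group $\mathbb R\setminus\{0\}$, put

$$T_\chi\sum c_\alpha t^\alpha=\sum\chi(\alpha)c_\alpha t^\alpha .$$

This is a field automorphism of $\mathcal F_G$ which fixes $\mathbb R$ and preserves supports. It commutes with Taylor evaluation, since each coefficient of such an evaluation is a finite sum of products. Furthermore,

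$$\operatorname{sgn}T_\chi\phi=\operatorname{sgn}\chi(\operatorname{lead}\phi)\cdot\operatorname{sgn}\phi .\tag{9}$$

**(c) Generic data.** For $\omega\in\{\pm1\}^q$ let

$$a^\omega=a^*+\sum_{i=1}^q\omega_it_i\beta_i\in\mathcal F^q,$$

and write $a^+$ when all $\omega_i=1$. We claim that, for definable $Z\subset\mathbb R^q$,

$$a^\omega\in Z(\mathcal F)\quad\Longrightarrow\quad Z\text{ has nonempty interior.}\tag{10}$$

Indeed, take real numbers $c_1,\dots,c_q>0$ and $\chi(\alpha)=\prod_i c_i^{\alpha_i}$. By (9), $T_\chi$ preserves order. It is therefore an automorphism of the whole structure $\mathcal F$, and it preserves $Z(\mathcal F)$. Hence $Z(\mathcal F)$ contains all the points $a^*+\sum_i\omega_ic_it_i\beta_i$. In the coordinates given by the $\beta_i$, these form a product of $q$ infinite sets.

A definable set containing such a product has dimension $q$. This follows by induction on $q$: the set of points over which its last-coordinate fiber is infinite is definable and contains a product of $q-1$ infinite sets, so the fiber dimension formula [17, Ch. 4] applies. Thus $Z(\mathcal F)$ has nonempty interior. This is a first order property, and (10) follows.

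**(d) The optimal candidate.** By Assumption 1(b),

$$v_k(a^\omega)-v_l(a^\omega)=\sum_{i=1}^p\omega_it_i\,\beta_i^{\mathrm T}(s_k-s_l)+\text{terms of degree at least two}.\tag{11}$$

If the sum is not zero, its first nonzero term determines the sign of (11). Call $k$ *optimal* at $a$ if $v_k(a)\le v_l(a)$ for all $l$.

Suppose that $k$ is optimal at $a^+$. Then $s_k\in Q_p$. Otherwise, take the first $i$ with $s_k\notin Q_i$ and an index $l$ with $s_l\in Q_p$. The first nonzero term of (11) is then the $i$th, and it is positive, a contradiction.

Now suppose that the first negative entry of $\omega$ has index $i\le p$. Choose $s_l\in Q_{i-1}\setminus Q_i$. The terms of (11) preceding the $i$th vanish and the $i$th is positive, so $k$ is not optimal at $a^\omega$. We have shown that

$$k\text{ optimal at both }a^+\text{ and }a^\omega\quad\Longrightarrow\quad\omega_1=\dots=\omega_p=1.\tag{12}$$

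**(e) Reflection of a stable equilibrium.** Enlarge $B$ to a finite union of compact boxes in $\Omega$. Let $B'\subset\Omega$ be another such union, containing $B$ in its interior. Replace $U$ by a small compact box centered at $a^*$.

By the Routh–Hurwitz criterion, a monic polynomial of degree $j$ has all its zeros in the open left half-plane if and only if its $j$ Hurwitz determinants are positive. These are polynomials in its coefficients. Hence the following properties of $a\in U$ are definable.

(E1) There is a stable equilibrium with $\hat y\in B$ whose output is one of the $x^k(a)$.

(E2) Whenever a stable equilibrium with $\hat y\in B'$ has output $x^k(a)$, the index $k$ is optimal at $a$.

By exactness, both hold for almost every $a\in U$. Applying (10) to the sets where they fail, we find that both hold in $\mathcal F$ at every $a^\omega$.

Apply (E1) at $a^+$. We obtain a mode, an index $k$, and a stable equilibrium $y\in\mathcal F^{N+L}$ with output $x^k(a^+)$. By (E2), $k$ is optimal at $a^+$. Also, $\hat y$ is a real point of $B$ plus an infinitesimal.

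Let $G$ be the group generated by $\mathbb Z^q$ and the supports of the components of $y$. It lies between $\mathbb Z^q$ and some $\frac1j\mathbb Z^q$, so it is free abelian of rank $q$. There are therefore exactly $2^q$ homomorphisms $\chi:G\to\{\pm1\}$.

The values of $M,F,F_y,o,g$ at $(y,a^+)$ belong to $\mathcal F_G$. Divide the polynomial (5) by its leading coefficient. Its Hurwitz determinants and the values $g_i(y,a^+)$ form a list of at most $N+S$ positive elements of $\mathcal F_G$. Let $\Gamma$ be the group of those $\chi:G\to\{\pm1\}$ which equal $1$ at the leading exponents of all these elements. Then

$$|\Gamma|\ge2^{\,q-N-S}.\tag{13}$$

Take $\chi\in\Gamma$, and let $\omega_i$ be its value at the $i$th unit vector, so that $T_\chi a^+=a^\omega$. The vector $T_\chi\hat y$ is infinitely close to $\hat y$, hence it lies in $B'(\mathcal F)$. Since $T_\chi$ commutes with all the functions involved,

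$$F(T_\chi y,a^\omega)=0,\qquad o(T_\chi y,a^\omega)=x^k(a^\omega).$$

The polynomial (5) at $(T_\chi y,a^\omega)$ is obtained by applying $T_\chi$ to the coefficients of the original one, so it is nonzero and has the same degree. By (9), its Hurwitz determinants and the switching functions remain positive. Thus $T_\chi y$ is a stable equilibrium for the data $a^\omega$. By (E2), $k$ is optimal at $a^\omega$, and (12) gives $\omega_1=\dots=\omega_p=1$.

The homomorphism $\chi\mapsto\omega$ on $\Gamma$ therefore has at most $2^{q-p}$ values. By (13), its kernel has at least $2^{p-N-S}$ elements. For $\chi$ in the kernel, $T_\chi y$ is a stable equilibrium of the same mode for the data $a^+$, with output $x^k(a^+)$. These equilibria are distinct: if two elements of the kernel have the same effect on $y$, they agree on its supports and on $\mathbb Z^q$, hence on $G$.

Finally, let $Z$ be the set of data in a given small box about $a^*$ for which this mode has at least $2^{p-N-S}$ stable equilibria with $\hat y\in B'$ and output $x^k(a)$. This set is definable and $a^+\in Z(\mathcal F)$. By (10), it has nonempty interior. □

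*Proof of Theorem 2:* The cost will make the network scan the candidates while certifying the best one found so far. Two copies of the record take turns in controlling each other, a device familiar from reductions between local search problems [18].

**(a) Choice of small parameters.** Suppose that a semialgebraic property of $(a,\eta)$ holds, for almost every $a$, for all sufficiently small $\eta>0$. Then it holds for almost every $a$ with $\eta$ equal to a suitable rational function of $a$.

To see this, let $\bar\eta(a)$ be the supremum of those $\tau\le1$ for which the property holds on $(0,\tau)$. The function $z=1/\bar\eta$ is semialgebraic, so almost everywhere it satisfies an equation $z^j+\sum_{i<j}c_i(a)z^i=0$ with rational $c_i$. Cauchy's root bound gives $z<2+\sum_i(1+c_i^2)$. The reciprocal of the right side is the required function.

All small or large parameters below are chosen successively in this way. At the end, $E$ is multiplied by the square of a common denominator. This makes it a polynomial in $a$ and affects none of the conclusions.

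**(b) Records and their tests.** A *record* is a string of $2\lceil\log_2K\rceil$ bits with values $\pm1$, encoding a pair $r=(j,k)$ of positive integers. It is *valid* for $a$ if $k\le j\le K$ and $v_k(a)<v_l(a)$ for all $l\le j$ with $l\ne k$. The record $(1,1)$ is always valid.

The Bröcker–Scheiderer theorem [19, Sec. 6.5] states that a subset of $\mathbb R^p$ defined by finitely many simultaneous strict polynomial inequalities can be defined by $p$ such inequalities. Validity depends only on the projection of $a$ onto the $p$-dimensional span of the vectors $s_k-s_l$. Hence there are nonzero polynomials $\pi_{r,1},\dots,\pi_{r,p}$ such that $r$ is valid exactly when all $\pi_{r,i}(a)>0$. For a record which is never valid we take $\pi_{r,i}=-1$. We discard the null set of data on which some $\pi_{r,i}$ vanishes or two costs $v_k$ coincide.

A *second order point* of a function is a critical point with positive semidefinite Hessian. We construct polynomials $\psi_r$ on $\mathbb R^d$ with the following properties.

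(T1) $z^{\mathrm T}\nabla\psi_r(z)\to+\infty$ as $\|z\|\to\infty$.

(T2) If $r$ is valid, then $\psi_r$ has finitely many second order points. At each of them the Hessian is positive definite and $|\psi_r|\le1/10$.

(T3) If $r$ is not valid, then $\psi_r\ge K+1$ everywhere.

For part (a) of the theorem, let $d=2p$, write $z=(z_1,\dots,z_p)$ with $z_i\in\mathbb R^2$, and put

$$\psi_r(z)=C\sum_{i=1}^p\big[(\|z_i\|^2-\pi_{r,i})^2+\varepsilon z_{i1}\big],\qquad\varepsilon>0 .$$

Consider one bracket, and write $\pi=\pi_{r,i}$. At a critical point, $4(\|z_i\|^2-\pi)z_i=(-\varepsilon,0)$, and the Hessian is $4(\|z_i\|^2-\pi)I+8z_iz_i^{\mathrm T}$. Semidefiniteness forces $\|z_i\|^2>\pi$. Then the Hessian is positive definite and $z_i=(-\tau,0)$, where $\tau$ is the unique positive solution of $4\tau(\tau^2-\pi)=\varepsilon$.

Thus $\psi_r$ has exactly one second order point, namely its global minimizer. As $\varepsilon\to0$, the minimum tends to $C\sum_i\min(\pi_{r,i},0)^2$. Properties (T2) and (T3) follow on taking $C$ large and then $\varepsilon$ small.

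For part (b), we express several inequalities by one equation, following an idea of Motzkin [20]. Let $d=\lceil p/\ell\rceil$. Split the polynomials $\pi_{r,i}$ into $d$ blocks of length $\ell$, padding with the constant $1$. To a block $\pi_1,\dots,\pi_\ell$ associate

$$P(\tau)=\prod_{\sigma\in\{\pm1\}^\ell}\Big(\tau-\sum_{i=1}^\ell\sigma_i\gamma^i\sqrt{\pi_i}\Big).$$

The product is even in each square root, so it is a real polynomial in $\tau$, $\gamma$ and the $\pi_i$. For small $\gamma>0$, no nontrivial combination of the numbers $\gamma^i\sqrt{|\pi_i|}$ with coefficients $0,\pm1$ vanishes. Hence $P$ has $2^\ell$ simple real zeros if all $\pi_i>0$, and it has no real zero otherwise.

In the first case $(P'/P)'<0$ away from the zeros of $P$. Therefore $(P^2)''=2PP''<0$ at every zero of $P'$. The second order points of $P^2$ are thus the zeros of $P$, and they are nondegenerate. Put $\psi_r(z)=C\sum_{i=1}^dP_{r,i}(z_i)^2$, where $P_{r,i}$ belongs to the $i$th block and $C$ is large. Then (T2) and (T3) hold.

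In both constructions the leading form of $\psi_r$ is positive definite, which gives (T1).

**(c) The cost function.** A vertex $\sigma\in\{\pm1\}^\nu$ consists of two records $r_1,r_2$ and three bits $b,c,e$. Write $w=(w_1,w_2)\in\mathbb R^d\times\mathbb R^d$. The bit $e$ selects one of the pairs $(r_1,w_1)$, $(r_2,w_2)$ as the *leader*, denoted $(r,z)$. The other pair is the *follower*, denoted $(r',z')$.

For $r=(j,k)$ with $k\le j<K$, define

$$\Delta(r)=v_{j+1}-v_k,\qquad \operatorname{next}(r,1)=(j+1,j+1),\qquad\operatorname{next}(r,-1)=(j+1,k).$$

For all other records put $\Delta(r)=1$ and $\operatorname{next}(r,c)=r$. Observe that if $r$ is valid and $c\,\Delta(r)<0$, then $\operatorname{next}(r,c)$ is valid.

Let $\operatorname{dist}$ denote Hamming distance. If $b=-1$, set

$$E^0_\sigma(w)=\eta^2\operatorname{dist}\big(r,(1,1)\big)+\eta^3\psi_r(z)+\eta^3\psi_{r'}(z').$$

If $b=1$ and $r=(j,k)$, set

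$$E^0_\sigma(w)=-\min(j,K)+\psi_r(z)+\eta\,c\,\Delta(r)+\eta^2\operatorname{dist}\big(r',\operatorname{next}(r,c)\big)+\eta^3\psi_{r'}(z').$$

Put $E_\sigma=E^0_\sigma+\xi\sum_i\sigma_i$, where $0<\xi\le\eta^3$, and define

$$E(u,\tilde u,w)=\sum_\sigma E_\sigma(w)\prod_{i=1}^\nu\frac{(1+\sigma_iu_i)^2+\tilde u_i^2}{4}.\tag{14}$$

The numbers of variables and the degree are as stated in the theorem. Let $o$ be a multi-affine map which takes the value $x^k$ at every vertex with $r_1=(K,k)$, $k\le K$.

On the feasible set of (8), write $u_i=\cos\theta_i$ and $\tilde u_i=\sin\theta_i$. The factors in (14) become $(1+\sigma_iu_i)/2$. Hence the restriction $\bar E(\theta,w)$ of $E$ equals

$$\Phi(u,w)=\Phi^0(u,w)+\xi\sum_iu_i,$$

where $\Phi^0$ is the interpolation of the $E^0_\sigma$ which is affine in each $u_i$.

**(d) Second order points of $\bar E$.** First consider a second order point at which $u$ is a vertex $\sigma$. There the Hessian of $\bar E$ is block diagonal. Its $\theta_i$ entry is half the change of $E_\sigma(w)$ caused by flipping bit $i$, and its $w$ block is the Hessian of $E_\sigma$. Consequently no flip lowers the cost, and $z,z'$ are second order points of $\psi_r,\psi_{r'}$.

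By (T1), $z$ and $z'$ lie in a bounded set independent of $\eta$ and $\xi$. For fixed $a$, all test functions are therefore $O(1)$ at these points. For small $\eta$, and uniformly in $\xi\le\eta^3$, we deduce the following in turn.

1. $b=1$. Suppose that $b=-1$. If $r\ne(1,1)$, a flip in $r$ lowers the cost by $\eta^2-O(\eta^3)$. If $r=(1,1)$, flipping $b$ changes the cost from $O(\eta^2)$ to at most $-9/10+O(\eta)$.
2. $r$ is valid. Otherwise the cost is at least $1-O(\eta)$ by (T3), and flipping $b$ makes it $O(\eta^2)$.
3. $c\,\Delta(r)<0$. Otherwise flipping $c$ lowers the cost by $2\eta|\Delta(r)|-O(\eta^2)$.
4. $r'=\operatorname{next}(r,c)$. Otherwise a flip in $r'$ lowers the cost by $\eta^2-O(\eta^3)$. In particular, $r'$ is valid.
5. $j=K$. Otherwise, by (T2), flipping $e$ changes the cost from at least $-j-1/10-O(\eta)$ to at most $-j-9/10+O(\eta)$.

Hence $b=1$, $c=-1$ and $r_1=r_2=(K,k^*)$, where $k^*$ minimizes $v_k(a)$. The output $x^{k^*}$ is a global minimizer of $(\mathrm P_a)$.

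Now fix $\eta$. By (T2), the points just described belong to a finite set independent of $\xi$, and their $w$ blocks are positive definite. For small $\xi>0$, none of the numbers $\partial\Phi^0/\partial u_i+\xi$ vanishes on this finite set. The $\theta_i$ entries are then nonzero, so the whole Hessian is positive definite.

In the construction for part (a) we also have $w_1=w_2$, and this vector is uniquely determined. Flipping $e$ then changes only the term $\xi e$, which forces $e=-1$. Thus there is at most one second order point at a vertex.

It remains to exclude second order points at which $u$ is not a vertex. Suppose that $\sin\theta_i\ne0$. Criticality gives $\partial\Phi/\partial u_i=0$. Since $\Phi$ is affine in $u_i$, the diagonal entry $\partial^2\bar E/\partial\theta_i^2$ vanishes. By semidefiniteness, so does the entire corresponding row of the Hessian.

The point is therefore a critical point of the polynomial $\partial\Phi^0/\partial u_i$ restricted to $A\times\mathbb R^{2d}$, where $A$ is the open face of $[-1,1]^\nu$ containing $u$. Its critical value is $-\xi$. These finitely many restricted polynomials have finitely many critical values, none depending on $\xi$. Hence no such point exists when $\xi>0$ is small enough.

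**(e) Convergence.** Take an initial point with $(u_i,\tilde u_i)\ne0$ for all $i$, and use polar coordinates $(\varrho_i,\theta_i)$ in each of these planes. Equations (3), applied to (8), become

$$\frac{d}{dt}(\varrho_i^2-1)=-\rho(\varrho_i^2-1),\qquad\dot\theta_i=-\frac{\mu}{\varrho_i^2}\frac{\partial E}{\partial\theta_i},\qquad\dot w=-\mu\nabla_wE.\tag{15}$$

Each $\varrho_i$ stays in a compact subset of $(0,\infty)$ and tends exponentially to $1$. The weights in (14) are nonnegative everywhere, so by (T1) the norm $\|w\|$ is nonincreasing outside a fixed ball. The solution is therefore bounded and extends to infinite time.

Put $Y=(\theta,w)$, with $\theta$ on the torus, and $\tau=\exp(-\rho t)$. Then $\dot Y=-\mu\nabla\bar E(Y)+O(\tau)$. For a large constant $C_0$, the analytic function $W(Y,\tau)=\bar E(Y)+C_0\tau^2$ consequently satisfies

$$\dot W\le-C_1\|\nabla W\|^2,\qquad\|(\dot Y,\dot\tau)\|\le C_2\|\nabla W\|$$

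along the solution, with $C_1,C_2>0$. By the Łojasiewicz convergence argument, which is local, a curve satisfying these inequalities converges if it has a limit point [21]. Hence the solution converges to a critical point of $\bar E$.

At such a point the Jacobian of (15) is block triangular. Its eigenvalues are $-\rho$ and those of $-\mu\nabla^2\bar E$. By step (d), every equilibrium is either exponentially stable with optimal output, or has a positive eigenvalue.

Near an equilibrium of the second kind, every solution which stays in a sufficiently small neighborhood lies on a center-stable manifold of lower dimension [22, Ch. 5]. Countably many such neighborhoods cover these equilibria, and the flow maps at integer times are local diffeomorphisms. The initial points attracted to them therefore form a null set.

Almost every solution thus converges to a stable equilibrium, and hence converges exponentially. In particular a stable equilibrium exists, and in part (a) it is unique by step (d). □
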